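# The Cost of Eliminating Private Belief Expansion from Multi-Agent Only Believing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a formula of multi-agent only believing must grow when its private belief expansion operators are eliminated. The known reduction is exponential. We show that the optimal worst-case size for an input of size $n$ is $n^{(1/2+o(1))\log n/\log\log n}$, where size is that of the syntax tree and equivalence is over all belief base models. The upper bound is given by an explicit translation. The lower bound is unconditional, and it holds with one agent, one informative event and finite models.

## 1 Introduction

In Lorini's semantics for epistemic logic [10, 11], the states that an agent considers possible are those that satisfy its belief base. One can then interpret a modality $\Box_i$ for believing *at least*, which ranges over these states, and a modality $\Box_i^\complement$ for believing *at most*, which ranges over the others. Together they express only believing in the sense of Levesque [8].

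De Lima, Lorini & Schwarzentruber [9] add to this language an operator $[+_i\alpha]$, by which agent $i$ privately puts $\alpha$ into its base. They give reduction principles, valid in all belief base models, that remove this operator from any formula. One of them is
$$[+_i\alpha]\Box_i^\complement\varphi\ \leftrightarrow\ \big(\Box_i(\neg\alpha\to\varphi)\wedge\Box_i^\complement\varphi\big).\tag{1}$$
As they observe, the second copy of $\varphi$ makes the reduction exponential. They therefore obtain their PSPACE model checking result for the dynamic language by a direct algorithm. This leaves open how far the reduction itself can be improved.

Earlier work suggests that it cannot be improved much. Eliminating public announcements over arbitrary Kripke models has exponential cost [12, 6, 5]. Berkholz, Kuske & Schwarz [2] prove the same for eliminating bi-implication from the logic K, while in S5 a polynomial translation exists. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for the language of [9].

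In this paper, we show that the cost lies strictly between polynomial and exponential, and we find the leading constant in its exponent. There are two contributions.

- We construct dynamic formulas of size at most $n$ all of whose static equivalents have size at least $n^{(1/2-o(1))\log n/\log\log n}$. The bound persists if the static language is given a primitive universal modality and arbitrary Boolean connectives.
- We translate every dynamic formula of size $n$ into a static equivalent of size at most $n^{(1/2+o(1))\log n/\log\log n}$.

The setting is that of the reduction in [9]. Formulas are trees, the primitive Boolean connectives are $\neg$ and $\wedge$, and equivalence means agreement in all models.

The lower bound uses the idea of iterating an oracle function, which Aehlig, Cook & Nguyen [1], following Takeuti, apply to circuit depth. We combine it with the heavy and light edges of Sleator & Tarjan [13]. The upper bound cuts a formula into pieces, as in Spira's balancing method [14] and its multiway refinements [3, 4]. It also treats universally quantified subformulas as Boolean constants, a standard device [7].

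*Outline.* Section 2 recalls the framework. Section 3 presents the family of hard formulas, and Section 4 proves the lower bound for it. Section 5 gives the matching translation. We conclude in Section 6.

## 2 Language and semantics

The framework is that of [9]. Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Semantics

Fix a countably infinite set $\mathit{Atm}$ of atoms and a finite set $\mathit{Agt}$ of agents containing agent $1$. The language $\mathcal L_0$ of explicit belief is given by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha .$$

**Definition 1 (State).** A state is a tuple $S=((B_i)_{i\in \mathit{Agt}},V)$ with $B_i\subseteq\mathcal L_0$ and $V\subseteq \mathit{Atm}$. It satisfies $p$ iff $p\in V$, and $\triangle_i\alpha$ iff $\alpha\in B_i$. The Boolean clauses are classical. We write $S\mathcal R_iS'$ if $S'$ satisfies every formula of $B_i$.

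**Definition 2 (Model).** A model is a pair $(S,\mathit{Cxt})$ consisting of a state and a set of states, its context. It is *finite* if its context and all its bases and valuations are finite.

### 2.2 Language

The dynamic language $\mathcal L^+$ is given by
$$\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid\Box_i^\complement\varphi\mid[+_i\alpha]\varphi .$$
The static language $\mathcal L$ is its fragment without $[+_i\alpha]$. The other Boolean connectives and the duals $\Diamond_i$ and $\Diamond_i^\complement$ are abbreviations.

**Definition 3 (Satisfaction).** Let $S^{+_i\alpha}$ be the result of adding $\alpha$ to the base of $i$ in $S$. Formulas of $\mathcal L_0$ are evaluated at $S$, Boolean connectives are classical, and:

- $(S,\mathit{Cxt})\models\Box_i\varphi$ iff $(S',\mathit{Cxt})\models\varphi$ for all $S'\in \mathit{Cxt}$ such that $S\mathcal R_iS'$;
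- $(S,\mathit{Cxt})\models\Box_i^\complement\varphi$ iff $(S',\mathit{Cxt})\models\varphi$ for all $S'\in \mathit{Cxt}$ such that not $S\mathcal R_iS'$;
- $(S,\mathit{Cxt})\models[+_i\alpha]\varphi$ iff $(S^{+_i\alpha},\mathit{Cxt})\models\varphi$.

Put $\mathsf E\varphi:=\Diamond_1\varphi\vee\Diamond_1^\complement\varphi$. This formula says that $\varphi$ holds somewhere in the context, so its truth value does not depend on the actual state (cf. [10]). After $+_i\alpha$, agent $i$ excludes the states it excluded before and those that falsify $\alpha$. Hence the following are valid:
$$[+_i\alpha]\Box_i^\complement\varphi\leftrightarrow\big(\Box_i^\complement\varphi\wedge\neg\mathsf E(\neg\alpha\wedge\neg\varphi)\big),\qquad
[+_i\alpha]\Diamond_i^\complement\varphi\leftrightarrow\big(\Diamond_i^\complement\varphi\vee\mathsf E(\neg\alpha\wedge\varphi)\big).\tag{2}$$

The size $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$ after unfolding abbreviations. It includes the formulas $\alpha$ inside $\triangle_i\alpha$ and $[+_i\alpha]$. Two formulas are *equivalent* if they hold in the same models.

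**Definition 4 (Elimination cost).** We denote by $\mathrm{cost}(n)$ the least number such that every $\mathcal L^+$-formula of size at most $n$ has an equivalent $\mathcal L$-formula of size at most $\mathrm{cost}(n)$.

## 3 Example

Our example uses a single informative event, through the abbreviation
$$\mathsf D\varphi:=[+_1\neg p]\Diamond_1^\complement\varphi .$$
By (2), $\mathsf D\varphi$ is equivalent to $\Diamond_1^\complement\varphi\vee\mathsf E(p\wedge\varphi)$. Reducing $\mathsf D^m\varphi$ with (1) produces $2^m$ copies of $\varphi$. In fact $O(m)$ copies suffice, because $\mathsf D^m\varphi$ is equivalent to
$$(\Diamond_1^\complement)^m\varphi\ \vee\ \bigvee_{0\le k<m}\mathsf E\big(p\wedge(\Diamond_1^\complement)^k\varphi\big).$$
We will nest such formulas so that the factors $m$ have to multiply.

### From graphs to models

A *graph* is a finite Kripke structure with one relation and finitely many true atoms at each world. *Graph formulas* are built from atoms and Boolean connectives with two primitive modal operators: $\blacklozenge$ ("at some successor") and $\mathsf E$ ("at some world").

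Let $\theta$ be a formula built with the operators of $\mathcal L$ and with $\mathsf D$. Its translation $\theta^\flat$ into a graph formula preserves atoms and Boolean connectives, and satisfies
$$(\triangle_i\alpha)^\flat=\bot,\qquad(\Box_i\theta)^\flat=\neg\mathsf E\neg\theta^\flat,\qquad(\Box_1^\complement\theta)^\flat=\neg\blacklozenge\neg\theta^\flat,$$
$$(\Box_j^\complement\theta)^\flat=\top\ \text{ for } j\ne1,\qquad(\mathsf D\theta)^\flat=\blacklozenge\theta^\flat\vee\mathsf E(p\wedge\theta^\flat).$$

**Proposition 1.** *If two such formulas agree on all finite models, then their translations agree at every world of every graph.*

*Proof.* Given a graph, choose distinct atoms $\mathit{id}_w$, one for each world $w$. Choose them different from $p$ and outside the graph and the two formulas. Define two states $S_w$ and $S'_w$ as follows. In both, agent 1 has the base $\{\neg \mathit{id}_v: v\text{ is a successor of }w\}$, and the other agents have empty bases. The valuation of $S'_w$ consists of the atoms true at $w$. That of $S_w$ contains $\mathit{id}_w$ in addition. Let $\mathit{Cxt}$ be the set of all these states.

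At $S_w$ and at $S'_w$, every agent considers every state $S'_v$ possible. Agent 1 excludes exactly the states $S_v$ with $v$ a successor of $w$, and the other agents exclude nothing. By induction on $\theta$, using (2) for $\mathsf D$, a formula $\theta$ without the atoms $\mathit{id}_v$ holds at $S_w$ iff it holds at $S'_w$ iff $\theta^\flat$ holds at $w$. ∎

### The graphs

Fix an integer $d\ge4$, and put
$$h=\lfloor d/\log d\rfloor,\qquad m_\ell=d^{\,\ell},\qquad A_\ell=(\{0,1\}^d)^{\ell-1}\qquad(\ell\in[h]).$$
Note that $m_\ell\le2^d$. An element $a$ of $A_\ell$ is an *address of level $\ell$*, and $a_{j,t}$ denotes bit $t$ of its block $j$. The only address of level 1 is the empty sequence. We use the atoms $p$, $x_{\ell,t}$ and $e_{\ell,t}$, for $\ell\in[h]$ and $t\in[d]$.

A *marked copy* of a world $w$ is a new world that has no predecessor, has the same successors as $w$, and has the atoms of $w$ together with $p$. The graph $G_0$ has three kinds of worlds.

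1. There is an *address world* $(\ell,a)$ for each $\ell\in[h]$ and $a\in A_\ell$. It has no successor. Its atoms are the $x_{j,t}$ with $j<\ell$ and $a_{j,t}=1$.
2. There is a *path world* $(\ell,t,a,k)$ for each $\ell\in[h]$, $t\in[d]$, $a\in A_\ell\cup\{*\}$ and $k\in[m_\ell]$. If $k>1$, it has no atoms and its only successor is $(\ell,t,a,k-1)$. If $k=1$, its only atom is $e_{\ell,t}$ and its successors are all address worlds $(\ell,a')$ with $a'\neq a$.
3. There is a marked copy of each path world of the form $(\ell,t,*,k)$.

Thus a path indexed by $*$ leads to all addresses of its level, while a path indexed by $a$ leads to all but $a$.

**Definition 5 (Scenario).** A scenario is a sequence $(b_\ell,k_\ell)_{\ell\in[h]}$ with $b_\ell\in\{0,1\}^d$ and $k_\ell\in[m_\ell]$. Write $b_{<\ell}=(b_1,\dots,b_{\ell-1})\in A_\ell$. The scenario defines graphs $G_1,\dots,G_h$, where $G_\ell$ is obtained from $G_{\ell-1}$ by adding a marked copy of $(\ell,t,b_{<\ell},k_\ell)$ for each $t$ with $b_{\ell,t}=1$.

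Informally, the block $b_\ell$ is stored at the address formed by the earlier blocks, at an unknown distance $k_\ell$. The graph $G_\ell$ depends only on the first $\ell$ pairs of the scenario.

### The formulas

By induction on $\ell$, with $\mu_1=\top$, define
$$\mu_\ell:=\bigwedge_{j<\ell}\ \bigwedge_{t\in[d]}(x_{j,t}\leftrightarrow\varphi_{j,t}),\qquad
\varphi_{\ell,t}:=\mathsf D^{m_\ell}\big(e_{\ell,t}\wedge\neg\Diamond_1^\complement\mu_\ell\big).$$

**Proposition 2.** *In every scenario, $\varphi_{\ell,t}^\flat$ holds everywhere in $G_h$ if $b_{\ell,t}=1$, and nowhere otherwise. Moreover, $|\varphi_{h,1}|\le2^{d+O(d/\log d)}$.*

*Proof.* We use induction on $\ell$ and omit the sign $\flat$. By the induction hypothesis, $(\ell,b_{<\ell})$ is the only address world of level $\ell$ that satisfies $\mu_\ell$.

For $k\in[m_\ell]$, let $Y_k$ consist of $(\ell,t,b_{<\ell},k)$ and its marked copy, if there is one. Let $Y_{m_\ell+1}=\emptyset$. The formula $e_{\ell,t}\wedge\neg\Diamond_1^\complement\mu_\ell$ holds exactly on $Y_1$, and the set of predecessors of $Y_k$ is $Y_{k+1}$.

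Suppose that $\theta$ holds exactly on $Y_k$. If $Y_k$ contains a marked copy, then $\mathsf D\theta$ holds everywhere. Otherwise it holds exactly on $Y_{k+1}$. Also, if $\theta$ holds everywhere then so does $\mathsf D\theta$, since $G_0$ contains marked copies. Some $Y_k$ contains a marked copy iff $b_{\ell,t}=1$, so the first claim follows.

For an absolute constant $c\ge1$, the sizes $n_\ell=|\varphi_{\ell,t}|$ satisfy $n_\ell\le cd^{\,\ell}+cd\sum_{j<\ell}n_j$. By induction $n_\ell\le(3cd)^\ell$. Hence $n_h\le(3c)^h2^d$. ∎

## 4 Lower bound

Let $\psi\in\mathcal L$ agree with $\varphi_{h,1}$ on all finite models, and put $\Psi=\mathsf E\psi^\flat$. By Propositions 1 and 2, in every scenario,
$$\Psi\text{ is true in }G_h\iff b_{h,1}=1.\tag{3}$$
Let $s\ge2$ be an upper bound on the number of modal operators in $\Psi$. We may take $s=|\psi|+1$.

We distinguish two kinds of subformula occurrences in $\Psi$. A *test* is an occurrence of the form $\mathsf E\theta$; it has the same truth value at all worlds of a graph. A *probe* is an occurrence of the form $\blacklozenge\chi$. The *depth* of a probe is the number of probes on the branch from it up to the nearest test, itself included.

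**Definition 6 (Hit).** In a given scenario, a probe $\blacklozenge\chi$ *hits level $\ell$* if

- (a) its depth is $k_\ell$, and
- (b) in $G_{\ell-1}$, the formula $\chi$ holds at $(\ell,b_{<\ell})$ and at no other address world of level $\ell$.

A test can notice the worlds added at level $\ell$ only through a hit.

**Proposition 3.** *A test that has different truth values in $G_{\ell-1}$ and $G_\ell$ contains a probe that hits level $\ell$.*

*Proof.* Passing to an innermost such test $\mathsf E\theta$, we may assume that all tests in $\theta$ have the same value in both graphs. The worlds of $G_{\ell-1}$ gain no successors in $G_\ell$. By induction, every subformula of $\theta$ therefore keeps its truth value at these worlds.

It follows that, in $G_\ell$, the formula $\theta$ is false at all old worlds and true at a new one. So for some $t$ it separates the marked copy of $(\ell,t,b_{<\ell},k_\ell)$ from the marked copy of $(\ell,t,*,k_\ell)$.

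If a formula separates two worlds with the same atoms, then one of its outermost modal subformulas separates them. This subformula is a probe, since tests separate no worlds. Thus a probe of depth 1 in $\theta$ separates the two marked copies. If $k_\ell>1$, its argument separates their unique successors, which again have the same atoms.

Continuing down the two paths, we find a probe $\blacklozenge\chi$ of depth $k_\ell$ that separates two worlds whose successor sets are $\{\ell\}\times(A_\ell\setminus\{b_{<\ell}\})$ and $\{\ell\}\times A_\ell$. Hence, in $G_\ell$, the formula $\chi$ holds at $(\ell,b_{<\ell})$ and at no other address world of level $\ell$. These are old worlds, so the same is true in $G_{\ell-1}$. ∎

The *inputs* of a probe $\blacklozenge\chi$ are the tests among the outermost modal subformulas of $\chi$. Address worlds have no successors. Therefore the truth values of the inputs determine at which address worlds $\chi$ holds.

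For each probe that has inputs, choose one with the largest number of modal operators and call it *heavy*. Call the other inputs *light*.

**Proposition 4.** *Each probe lies in a light input of at most $\log s$ probes.*

*Proof.* Let $\pi_0$ lie in light inputs of $\pi_1,\dots,\pi_r$, listed from the bottom up. The root of the relevant input of $\pi_j$ is the first modal operator below $\pi_j$ on the branch to $\pi_0$. So this input contains $\pi_{j-1}$. The heavy input of $\pi_j$ is disjoint from it and has at least as many modal operators. Thus $\pi_j$ has at least twice as many modal operators as $\pi_{j-1}$, and $2^r\le s$. ∎

Now choose the scenario at random, with all $b_\ell$ and $k_\ell$ uniform and independent. For $\ell\in[h]$, let $H_\ell$ be the expected number of probes that hit level $\ell$. Put $H_0=s$.

**Proposition 5.** *For every $\ell\in[h]$,*
$$H_\ell\ \le\ \frac{2\log s}{m_\ell}\sum_{j=0}^{\ell-1}2^{-d(\ell-1-j)}H_j .$$

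*Proof.* Fix a probe $\pi=\blacklozenge\chi$, and let $F$ be the event that it satisfies condition (b) for level $\ell$. This event depends only on the first $\ell-1$ pairs of the scenario, and the depth of $\pi$ is a fixed number. Hence
$$\Pr[\pi\text{ hits level }\ell]\le\Pr[F]/m_\ell .\tag{4}$$

For $1\le j<\ell$, let $L_j$ be the event that some light input of $\pi$ has different values in $G_{j-1}$ and $G_j$. Let $L_0$ be the sure event.

For $0\le j<\ell$, define a set $Z_j\subseteq A_\ell$ as follows. Give the light inputs their values in $G_j$, and try both values for the heavy input, if there is one. Whenever this makes $\chi$ true at exactly one address of level $\ell$, put that address into $Z_j$. Then $|Z_j|\le2$. Both $Z_j$ and $L_j$ are determined by the first $j$ pairs of the scenario.

Suppose that $F$ occurs, and let $j<\ell$ be the largest index such that $L_j$ occurs. The light inputs have the same values in $G_j$ and $G_{\ell-1}$, so $b_{<\ell}\in Z_j$. Conditionally on the first $j$ pairs, the blocks $b_{j+1},\dots,b_{\ell-1}$ are uniform. Therefore
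$$\Pr[F]\ \le\ \sum_{j=0}^{\ell-1}\Pr[L_j\text{ and }b_{<\ell}\in Z_j]\ \le\ 2\sum_{j=0}^{\ell-1}2^{-d(\ell-1-j)}\Pr[L_j].\tag{5}$$

For $j\ge1$, Proposition 3 gives
$$\Pr[L_j]\le\sum_{\pi'}\Pr[\pi'\text{ hits level }j],$$
where $\pi'$ ranges over the probes in light inputs of $\pi$. By Proposition 4, the sum of $\Pr[L_j]$ over all probes $\pi$ is at most $H_j\log s$. This also holds for $j=0$, since there are at most $s$ probes. Combining (4) and (5) and summing over $\pi$ proves the claim. ∎

**Proposition 6.** $\displaystyle\log s\ \ge\ \frac{d^2}{2\log d}-4d.$

*Proof.* Put $M_\ell=m_1\cdots m_\ell$ and $u_\ell=M_\ell H_\ell$, with $M_0=1$. Since every $m_i$ is at most $2^d$, we have $M_{\ell-1}2^{-d(\ell-1-j)}\le M_j$ for $j<\ell$. Proposition 5 thus gives $u_\ell\le2\log s\cdot\sum_{j<\ell}u_j$. By induction,
$$\sum_{j\le\ell}u_j\le s(1+2\log s)^\ell .$$

The graph $G_{h-1}$ is also the final graph of the scenario in which $b_h$ is replaced by zeros. By (3), $\Psi$ is false in it. So whenever $b_{h,1}=1$, the test $\Psi$ changes its value between $G_{h-1}$ and $G_h$. By Proposition 3, $H_h\ge1/2$. We obtain
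$$d^{\,h(h+1)/2}=M_h\le2s(1+2\log s)^h .$$

The logarithm of the left-hand side is at least $d^2/(2\log d)-d/2$. We may assume $\log s\le d^2$, since otherwise there is nothing to prove. Then $(1+2\log s)^h\le d^{\,3h}\le2^{3d}$, and the claim follows. ∎

For large $n$, Proposition 2 lets us choose $d=(1-o(1))\log n$ with $|\varphi_{h,1}|\le n$. Proposition 6 then yields our first result.

**Theorem 1.** *For all large $n$ there is an $\mathcal L^+$-formula of size at most $n$ such that every $\mathcal L$-formula agreeing with it on all finite models has size at least*
$$n^{(1/2-o(1))\log n/\log\log n}.$$
*The formula mentions one agent and one informative event, and it contains no operator $\triangle_i$.*

*Remark 1.* The proof counts only modal operators, and it uses nothing about the Boolean connectives except that they are truth-functional. So the bound holds for the number of modal operators in $\psi$, even if $\psi$ may use a primitive $\mathsf E$ and arbitrary Boolean connectives of any arity.

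## 5 A matching translation

### Terms

A *term* is a finite tree whose leaves are labelled by $\mathcal L_0$-formulas and whose inner nodes are *gates*. The gates are $\wedge$, $\vee$, the unary gates $\Box_i(\alpha\to y)$ and $\Diamond_i(\alpha\wedge y)$, and the following unary *guarded* gates. Here $y$ is the argument and $\alpha\in\mathcal L_0$ is the label of the gate.

| Guarded gate | Core | Trigger | Default |
|---|---|---|---|
| $\Box_i^\complement y\wedge\neg\mathsf E(\neg\alpha\wedge\neg y)$ | $\Box_i^\complement y$ | $\mathsf E(\neg\alpha\wedge\neg y)$ | $\bot$ |
| $\Diamond_i^\complement y\vee\mathsf E(\neg\alpha\wedge y)$ | $\Diamond_i^\complement y$ | $\mathsf E(\neg\alpha\wedge y)$ | $\top$ |

A guarded gate is a single node with a single child. It behaves as its default when its trigger is true, and as its core otherwise. Every other gate is its own core.

For a fixed context, the *extension* of a formula or term is the set of all states at which it holds. Every gate acts monotonically on extensions.

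**Proposition 7.** *Every $\mathcal L^+$-formula of size $n$ can be converted in polynomial time into an equivalent term with at most $n$ nodes and labels of size $O(n)$.*

*Proof.* Traverse the formula from the root, recording the pending expansions of each agent. Expansions commute with Boolean connectives and do not affect atoms. They turn $\triangle_i\beta$ into $\top$ if $+_i\beta$ is pending, and leave it unchanged otherwise.

At $\Box_i$ or $\Box_i^\complement$, let $\alpha$ be the conjunction of the pending formulas of agent $i$. Output the gate $\Box_i(\alpha\to y)$ or the first guarded gate, respectively. Continue in the argument with no pending expansion, since the argument is evaluated at states of the context. This is correct by Definition 3.

Finally, the gates come in dual pairs, so all negations can be pushed into the leaves. ∎

In particular, a formula without $\Box_i^\complement$ produces no guarded gate and has a static equivalent of size $O(n^2)$. The gap of Theorem 1 is thus due to believing at most.

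### Segments

A *segment* $C$ is a term in which one leaf has been replaced by a hole. We write $C[\theta]$ for the result of filling the hole with $\theta$. The *spine* of $C$ consists of the gates $g_1,\dots,g_m$ from the hole up to the root. The subterms attached to the binary gates of the spine are its *side terms*.

Put $\theta_0=\theta$. Let $\theta_k$ be the core of $g_k$ applied to $\theta_{k-1}$, and to the side term if there is one. Put $C^\circ[\theta]=\theta_m$, and note that it contains $\theta$ only once. For each guarded $g_k$, let $\tau_k$ be its trigger applied to $\theta_{k-1}$.

**Definition 7 (Outcome).** In a given context, the *outcome* of $C$ on $\theta$ is the default of the first guarded gate $g_k$ whose $\tau_k$ is true. If there is no such gate, the outcome is $\circ$.

However long the spine is, only these three outcomes need to be distinguished.

**Proposition 8.** *Fix a context, and let $o$ be the outcome of $C$ on $\theta$. If $o=\circ$, then $C[\theta]$ has the extension of $C^\circ[\theta]$. If $o\in\{\bot,\top\}$, it has the extension of $C[o]$.*

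*Proof.* As long as no trigger is true, the subterm of $C[\theta]$ at $g_k$ has the extension of $\theta_k$. This settles the case $o=\circ$.

Otherwise let $\tau_k$ be the first true trigger, and suppose that $o=\bot$. The subterm of $C[\theta]$ at $g_k$ then has empty extension. By monotonicity, so does the subterm of $C[\bot]$ at $g_k$. Outside these subterms, $C[\theta]$ and $C[\bot]$ are identical, so they have the same extension. The case $o=\top$ is dual. ∎

The statement that the outcome is $o$ can be written as a Boolean combination $\mathrm{out}_o(C,\theta)$ that uses each $\tau_k$ once. For $o=\circ$, take $\bigwedge_k\neg\tau_k$. For $o\in\{\bot,\top\}$, start with $\xi=\bot$ and visit the guarded gates of the spine from last to first. Replace $\xi$ by $\tau_k\vee\xi$ if $g_k$ has default $o$, and by $\neg\tau_k\wedge\xi$ otherwise.

### The translation

The *length* of a static formula obtained from a term is its size when each label, and each of $\bot$ and $\top$, counts as a single node.

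**Proposition 9.** *There is a constant $c$ such that, for all integers $q\ge2$ and $r\ge0$, every term with $N\le q^r$ nodes has a static equivalent of length at most $\beta_rN$, where*
$$\beta_r=2^{cqr}\,q^{\,r(r+1)/2}.$$

*Proof.* We use induction on $r$. For $r=0$ the term is a leaf. Let $r\ge1$.

*Cutting the term.* As long as possible, select a lowest node whose remaining subtree has at least $q^{r-1}$ nodes, and delete that subtree. At most $q$ nodes are selected. Let $X$ be their closure under lowest common ancestors in the original term, so that $|X|\le2q$.

Remove the nodes of $X$ from the original term. Each connected component has fewer than $q^{r-1}$ nodes. At most one edge leads from a component down into $X$, since the lower ends of two such edges would have their lowest common ancestor in the component. So a component is either a complete subterm, or a segment $C$ whose hole is filled by the subterm at some node $v_C\in X$. There are at most $2q$ such segments.

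The induction hypothesis applies to the complete components, to the side terms, and to the terms $C[\bot]$ and $C[\top]$. Denote their translations by a star. Let $\widehat C$ be $C$ with its side terms replaced by their translations.

*Guessing the outcomes.* A *guess* $\sigma$ assigns one of $\bot,\top,\circ$ to each of these segments. For each node $u$ that is in $X$ or is the root of a component, define a static formula $V_\sigma(u)$ from the bottom up.

- If $u\in X$ is a leaf, take its label. If $u\in X$ is a gate, apply it to the formulas $V_\sigma$ of its children.
- If $u$ is the root of a complete component $P$, take $P^*$.
- If $u$ is the root of a segment $C$, take $\widehat C^{\,\circ}[V_\sigma(v_C)]$ when $\sigma(C)=\circ$, and $C[\sigma(C)]^*$ otherwise.

The translation of the term is
$$\bigvee_\sigma\Big(V_\sigma(\mathrm{root})\wedge\bigwedge_C\mathrm{out}_{\sigma(C)}\big(\widehat C,V_\sigma(v_C)\big)\Big).\tag{6}$$

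*Correctness.* Fix a context. Let $\sigma_0$ assign to each segment its outcome on the subterm that fills its hole. Suppose that $\sigma$ agrees with $\sigma_0$ on all segments in the subterm at $u$. By Proposition 8 and induction, $V_\sigma(u)$ then has the extension of that subterm.

Hence all outcome conditions of $\sigma_0$ are true. Any other guess fails its condition at a lowest segment where it differs from $\sigma_0$. So (6) has the extension of $V_{\sigma_0}(\mathrm{root})$, which is that of the term.

*Length.* A gate in $X$ multiplies the total length of its arguments by at most a constant. A component with $N'$ nodes adds $O(\beta_{r-1}N')$ to the length and uses the formula below it at most once. Therefore every $V_\sigma(u)$, and every formula $\tau_k$ in an outcome condition of (6), has length at most $2^{O(q)}\beta_{r-1}N$.

There are at most $3^{2q}$ guesses, and the conditions of each guess consist of at most $N\le q^r$ formulas $\tau_k$. So (6) has length at most $2^{O(q)}q^r\beta_{r-1}N$. The hidden constant is absolute, so this is at most $\beta_rN$ for a suitable $c$. ∎

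For large $n$, take $q=\lceil\log n/\log\log n\rceil$ and $r=\lceil\log n/\log q\rceil$. Then $\log q=(1+o(1))\log\log n$, and
$$\log\beta_r=cqr+\frac{r(r+1)}2\log q=\Big(\frac12+o(1)\Big)\frac{\log^2n}{\log\log n}.$$
By Propositions 7 and 9, a formula of size at most $n$ has a static equivalent of size $O(n^2\beta_r)$. The construction is purely syntactic and takes time polynomial in this bound. Together with Theorem 1, this gives the main result.

**Theorem 2.** *For every finite nonempty set of agents,*
$$\mathrm{cost}(n)=n^{(1/2+o(1))\log n/\log\log n}.$$
*A static equivalent within this bound can be computed in time $n^{O(\log n/\log\log n)}$.*

## 6 Conclusion

The exponential reduction of [9] can be replaced by a quasi-polynomial one. No reduction that preserves equivalence in all models is polynomial, or even improves the constant $1/2$ in Theorem 2.

The translation is valid in every context, so it applies to the finite-vocabulary universal models used for model checking in [9]. The lower bound uses contexts that are not universal. We leave open whether a smaller vocabulary-independent translation exists when equivalence is required only in universal models. It also remains to determine the cost for introspective agents.
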